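\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\naf}{{\sim}}
\newcommand{\body}{\mathit{body}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\wfm}{\mathit{wfm}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\Cmin}{C_{\mathit{MIN}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of Maier's Interdefinability Theorem for\\
Defeasible Logic and the Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
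Maier showed that theories of the defeasible logic ADL with minimal conflict
sets, no defeaters and no priorities are interdefinable with normal logic
programs under the well-founded semantics. He also showed that ADL remains sound
for the translated program when extended conflict sets are admitted, provided
each literal lies in finitely many of them. We give a short proof of these
results under the same hypotheses, infinite theories and programs included. The
operators of a theory and of its translation are written as two instances of one
monotone operator with two arguments. Soundness then takes one line, and
completeness is read off the fixpoint equation. The reverse translation follows
from a correspondence between fixpoints. The argument uses no ordinals, and the
only result it assumes is the Knaster--Tarski theorem.
\end{abstract}

\section{Introduction}

In the defeasible logics of Donald Nute, a rule such as
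\[ \{\mathit{bird}\}\Rightarrow\mathit{flies} \]
yields its conclusion unless some conflicting rule interferes. A logic program
can express much the same thing with default negation:
\[ \mathit{flies}\leftarrow\mathit{bird},\ \naf\neg\mathit{flies}. \]
\citet{brewka} used this rewriting to compare defeasible logic with a prioritized
form of the well-founded semantics (WFS) of \citet{vrs}. Later, \citet{mn06}
introduced the ambiguity propagating logic ADL and related it to the WFS by
translations in both directions. ADL has a fixpoint semantics of its own
\citep{mn10}, and in terms of that semantics \citet[Propositions 1--4]{maier}
proved an interdefinability theorem with three parts.

\begin{enumerate}
\item Let $D$ be a theory without defeaters or priorities in which each literal
belongs to finitely many conflict sets. Every literal that is well-founded
(unfounded) in $D$ under ADL is well-founded (unfounded) in its translation
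$\Pi_D$ under the WFS.
\item If the conflict sets of such a theory are minimal, the converse holds too.
\item Every normal program $\Pi$ has a translation $D_\Pi$, with minimal conflict
sets and no defeaters or priorities, in which ADL gives each atom $p$ the status
it has in $\Pi$ and gives $\neg p$ the opposite status.
\end{enumerate}

Maier's proof follows the stages by which the well-founded models are built. It
consists of four transfinite inductions, each with a case for well-founded and a
case for unfounded literals, and two further lemmas proved by inspecting stages.

The proof given here starts from a single observation. Before applying or
discarding a defeasible rule, both formalisms look up the status of the literals
that conflict with its head, and they differ only in where they look. The program
consults the current interpretation $\I$. ADL consults an interpretation
$\I^\circ$ recording what the bodies of rules settle by themselves. At the
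well-founded model of the program, $\I^\circ$ is contained in $\I$, and this is
enough for soundness. At the well-founded model of a theory with minimal conflict
sets, $\I$ knows more than $\I^\circ$ about the complement of $p$ only when
$\I^\circ$ has already settled $p$. The extra knowledge is then of no use, and
this gives completeness.

Sections \ref{sec:wfs} and \ref{sec:adl} recall the definitions.
Section \ref{sec:dl2lp} proves the first two parts of the theorem, and
Section \ref{sec:lp2dl} proves the third. The sources of the techniques are
discussed in Section \ref{sec:related}.

\section{Normal logic programs and the WFS}\label{sec:wfs}

A \emph{normal program} $\Pi$ is a possibly infinite set of ground rules
\[ p\leftarrow a_1,\ldots,a_n,\naf b_1,\ldots,\naf b_m \]
over a set of atoms $\At(\Pi)$. For such a rule $r$ we put
$\body(r)^+=\{a_1,\ldots,a_n\}$ and $\body(r)^-=\{b_1,\ldots,b_m\}$. We say that
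one set \emph{meets} another if their intersection is nonempty.

An \emph{interpretation} is a pair $\I=\langle\T,\U\rangle$ of subsets of
$\At(\Pi)$, whose members are called \emph{well-founded} and \emph{unfounded},
respectively. The two sets may overlap. Ordered by componentwise inclusion
$\sqsubseteq$, the interpretations form a complete lattice.

\begin{definition}\label{def:wfs}
Let $\I=\langle\T,\U\rangle$. Then $W_\Pi(\I)=\langle T_\Pi(\I),U_\Pi(\I)\rangle$,
where
\begin{enumerate}
\item $T_\Pi(\I)$ is the set of heads of the rules $r$ that \emph{fire} in $\I$,
meaning that $\body(r)^+\subseteq\T$ and $\body(r)^-\subseteq\U$;
\item $U_\Pi(\I)$ is the greatest \emph{unfounded set} wrt $\I$, that is, the
greatest $S\subseteq\At(\Pi)$ such that for every rule $r$ with head in $S$,
$\body(r)^+$ meets $\U\cup S$ or $\body(r)^-$ meets $\T$.
\end{enumerate}
The \emph{well-founded model} $\wfm(\Pi)$ is the least fixpoint of $W_\Pi$.
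\end{definition}

Here and in the similar definitions below, the greatest set exists because the
sets $S$ in question are closed under arbitrary unions. The operators are
monotone because each defining condition stays true when the interpretations
grow. We use the Knaster--Tarski theorem \citep{tarski} in the following form: a
monotone operator $F$ on a complete lattice has a least fixpoint $\lfp(F)$, and
\begin{equation}\label{eq:kt}
F(\I)\sqsubseteq\I \quad\text{implies}\quad \lfp(F)\sqsubseteq\I .
\end{equation}

\section{Defeasible theories and the semantics of ADL}\label{sec:adl}

A defeasible theory $D=\langle R,C,\prec\rangle$ is built over a set $\Lit(D)$ of
\emph{literals}, consisting of atoms $a$ and their negations $\neg a$. The
complement of a literal $p$ is written $\overline p$. The theorem concerns
theories whose priority relation $\prec$ is empty and which have no defeaters
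(rules that can only attack other rules), and \emph{we assume both restrictions
throughout}. Thus $R$ is a possibly infinite set of \emph{strict} rules
$A\rightarrow p$ and \emph{defeasible} rules $A\Rightarrow p$, where the body $A$
is a finite set of literals and the head $p$ is a literal.

The members of $C$ are finite sets of literals called \emph{conflict sets}. They
include all the pairs $\{p,\overline p\}$. If there are no others, the conflict
sets are \emph{minimal} and we write $C=\Cmin$; any others are \emph{extended}.
We write $R[p]$ for the set of rules with head $p$, and $C[p]$ for the set of
conflict sets containing $p$.

Interpretations of $D$ are pairs of subsets of $\Lit(D)$. The semantics of ADL
\citep[Section 4]{maier} reads as follows when $\prec$ is empty and there are no
defeaters.

\begin{definition}\label{def:adl}
Let $\I=\langle\T,\U\rangle$. Then $W_D(\I)=\langle T_D(\I),U_D(\I)\rangle$, where
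\begin{enumerate}
\item $p\in T_D(\I)$ iff there is an $r\in R[p]$ with $\body(r)\subseteq\T$ such
that
\begin{enumerate}
\item $r$ is strict, or
\item for each $c\in C[p]$ there is a $q\in c-\{p\}$ all of whose rules have
bodies meeting $\U$;
\end{enumerate}
\item $U_D(\I)$ is the greatest $S\subseteq\Lit(D)$ such that for all $p\in S$
and $r\in R[p]$,
\begin{enumerate}
\item $\body(r)$ meets $\U\cup S$, or
\item $r$ is defeasible and, for some $c\in C[p]$, each $q\in c-\{p\}$ has a
strict rule with body contained in $\T$.
\end{enumerate}
\end{enumerate}
The \emph{well-founded model} of $D$ under ADL is $\wfm(D)=\lfp(W_D)$.
\end{definition}

In both formalisms, the first component of the well-founded model is the set of
consequences and the second is the set of refuted literals. To compare the
formalisms is therefore to compare these models.

\section{Translating Theories into Programs}\label{sec:dl2lp}

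In this section $C[p]$ is assumed finite for every $p\in\Lit(D)$. Let
$\Prod(C[p])$ be the family of all sets obtained by choosing one literal from
$c-\{p\}$ for each $c\in C[p]$. The following translation is Maier's extension of
Brewka's.

\begin{definition}
The program $\Pi_D$ has the literals of $D$ as its atoms. It contains
\begin{enumerate}
\item $p\leftarrow A$, for each strict rule $A\rightarrow p$ of $D$, and
\item $p\leftarrow A,\naf q_1,\ldots,\naf q_m$, for each defeasible rule
$A\Rightarrow p$ of $D$ and each $\{q_1,\ldots,q_m\}\in\Prod(C[p])$,
\end{enumerate}
and no other rules.
\end{definition}

\subsection{One operator for both formalisms}

We evaluate the bodies of rules in one interpretation and the conflicts in
another. Say that $\J=\langle\T',\U'\rangle$ \emph{clears} $p$ if $c-\{p\}$ meets
$\U'$ for every $c\in C[p]$, and that $\J$ \emph{defeats} $p$ if
$c-\{p\}\subseteq\T'$ for some $c\in C[p]$.

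\begin{definition}\label{def:V}
For interpretations $\I=\langle\T,\U\rangle$ and $\J$ of $D$, let
$V(\I,\J)=\langle X,Y\rangle$, where
\begin{enumerate}
\item $p\in X$ iff there is an $r\in R[p]$ with $\body(r)\subseteq\T$ such that
$r$ is strict or $\J$ clears $p$;
\item $Y$ is the greatest $S\subseteq\Lit(D)$ such that for all $p\in S$ and
$r\in R[p]$, either $\body(r)$ meets $\U\cup S$, or $r$ is defeasible and $\J$
defeats $p$.
\end{enumerate}
Further, let $\I^\circ=\langle\T^\circ,\U^\circ\rangle$, where
\begin{align*}
\T^\circ&=\{p\mid \body(r)\subseteq\T\text{ for some strict }r\in R[p]\},\\
\U^\circ&=\{p\mid \body(r)\text{ meets }\U\text{ for every }r\in R[p]\}.
\end{align*}
\end{definition}

The operator $V$ is monotone in both arguments.

\begin{lemma}\label{lem:V}
For every interpretation $\I$ of $D$,
\[
W_D(\I)=V(\I,\I^\circ),\qquad W_{\Pi_D}(\I)=V(\I,\I),\qquad
\I^\circ\sqsubseteq V(\I,\I).
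\]
\end{lemma}

\begin{proof}
Conditions 1(b) and 2(b) of Definition \ref{def:adl} say, respectively, that
$\I^\circ$ clears $p$, and that $r$ is defeasible and $\I^\circ$ defeats $p$.
This is the first equation.

For the second, let $Q$ range over $\Prod(C[p])$. A set $Z$ contains some $Q$ iff
it meets $c-\{p\}$ for every $c\in C[p]$. Taking $Z=\U$ and then
$Z=\Lit(D)-\T$, we see that $\I$ clears $p$ iff some $Q$ is contained in $\U$,
and that $\I$ defeats $p$ iff every $Q$ meets $\T$. The translations of a
defeasible $r\in R[p]$ have positive body $\body(r)$, and their negative bodies
are the sets $Q$. So one of them fires iff $\body(r)\subseteq\T$ and $\I$ clears
$p$. Likewise, all of them satisfy the condition in Definition \ref{def:wfs}(2)
iff $\body(r)$ meets $\U\cup S$ or $\I$ defeats $p$. On strict rules,
Definitions \ref{def:wfs} and \ref{def:V} impose the same conditions.

Finally, each member of $\T^\circ$ satisfies clause 1 of Definition \ref{def:V},
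and $S=\U^\circ$ satisfies the condition in clause 2.
\end{proof}

\subsection{Soundness and completeness}

\begin{proposition}[Soundness]\label{prop:sound}
If $D$ has no defeaters or priorities and every $C[p]$ is finite, then
$\wfm(D)\sqsubseteq\wfm(\Pi_D)$.
\end{proposition}

\begin{proof}
Let $\I=\wfm(\Pi_D)$. By Lemma \ref{lem:V}, $\I^\circ\sqsubseteq V(\I,\I)=\I$,
and so $W_D(\I)=V(\I,\I^\circ)\sqsubseteq V(\I,\I)=\I$. Apply \eqref{eq:kt}.
\end{proof}

With extended conflict sets the inclusion can be proper. The next theory is
Example 3 of \citet{maier} with one rule dropped.

\begin{example}
Let $C=\Cmin\cup\{\{q,\neg p\}\}$, and let the rules be
\[
\varnothing\rightarrow p,\qquad \varnothing\Rightarrow\neg p,\qquad
\varnothing\Rightarrow q .
\]
The well-founded model under ADL is $\I=\langle\{p\},\{\neg p,\neg q\}\rangle$,
and $\I^\circ=\langle\{p\},\{\neg q\}\rangle$. So $q$ is cleared by $\I$ but not
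by $\I^\circ$, and it is a consequence of the program but not of the theory.
\end{example}

In the example, $p$ causes the defeat of $\neg p$, and a third literal $q$
benefits from it. When conflict sets are minimal, the only literal that can
benefit is the one that caused the defeat, and that literal is established
already.

\begin{proposition}[Completeness]\label{prop:complete}
If $D$ has no defeaters or priorities and its conflict sets are minimal, then
$\wfm(D)=\wfm(\Pi_D)$.
\end{proposition}

\begin{proof}
As $C=\Cmin$, an interpretation clears $p$ iff it makes $\overline p$ unfounded,
and defeats $p$ iff it makes $\overline p$ well-founded. Let
$\I=\langle\T,\U\rangle=\wfm(D)$, so that $\I=V(\I,\I^\circ)$. Applying the two
clauses of Definition \ref{def:V} to the literal $\overline p$, the second with
$S=\U$, we obtain
\begin{align}
\overline p\in\T&\quad\text{implies}\quad
  \overline p\in\T^\circ\ \text{ or }\ p\in\U^\circ,\label{eq:T}\\
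\overline p\in\U&\quad\text{implies}\quad
  \overline p\in\U^\circ\ \text{ or }\ p\in\T^\circ.\label{eq:U}
\end{align}
Now replace the second argument of $V(\I,\I^\circ)$ by $\I$. By \eqref{eq:U}, a
newly cleared literal $p$ lies in $\T^\circ$, so it already satisfied clause 1
through a strict rule. By \eqref{eq:T}, a newly defeated literal $p$ lies in
$\U^\circ$, so each of its rules already satisfied the condition in clause 2,
whatever $S$ may be. The replacement therefore enlarges neither component:
\[ W_{\Pi_D}(\I)=V(\I,\I)\sqsubseteq V(\I,\I^\circ)=\I. \]
By \eqref{eq:kt}, $\wfm(\Pi_D)\sqsubseteq\I$. Proposition \ref{prop:sound} gives
the other inclusion.
\end{proof}

\section{Translating Programs into Theories}\label{sec:lp2dl}

The reverse translation, due to \citet{mn06}, presumes every atom false and makes
the rules of the program strict.

\begin{definition}
For a normal program $\Pi$, the theory
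$D_\Pi=\langle R,\Cmin,\varnothing\rangle$ has the atoms of $\Pi$, and $R$
consists of
\begin{enumerate}
\item $\{a_1,\ldots,a_n,\neg b_1,\ldots,\neg b_m\}\rightarrow p$, for each rule
$p\leftarrow a_1,\ldots,a_n,\naf b_1,\ldots,\naf b_m$ of $\Pi$, and
\item $\varnothing\Rightarrow\neg p$, for each $p\in\At(\Pi)$.
\end{enumerate}
\end{definition}

For a set of atoms $Z$, write $\neg Z=\{\neg p\mid p\in Z\}$. An interpretation
$\I=\langle\T,\U\rangle$ of $\Pi$ extends to the interpretation
\[ \I^*=\langle\T\cup\neg\U,\ \U\cup\neg\T\rangle \]
of $D_\Pi$, in which each $\neg p$ has the status opposite to that of $p$.

\begin{proposition}\label{prop:reverse}
For every normal program $\Pi$, $\wfm(D_\Pi)=\wfm(\Pi)^*$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:complete}, $\wfm(D_\Pi)=\lfp(W_\Phi)$, where $\Phi$ is
the program translation of $D_\Pi$. This program consists of the rules of $\Pi$
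with each $\naf b$ replaced by $\neg b$, together with a single rule
$\neg p\leftarrow\naf p$ for each negative literal. Hence, for any $\K$, the
interpretation $W_\Phi(\K)$ makes $\neg p$ well-founded (unfounded) iff $\K$
makes $p$ unfounded (well-founded). In particular, every fixpoint of $W_\Phi$ has
the form $\I^*$.

Let $\I=\langle\T,\U\rangle$ be any interpretation of $\Pi$. Since $\neg b$ is
well-founded in $\I^*$ iff $b\in\U$, a rule of $\Pi$ fires in $\I$ iff its
counterpart in $\Phi$ fires in $\I^*$. Next, for $S,Z\subseteq\At(\Pi)$, consider
when $S\cup\neg Z$ is an unfounded set of $\Phi$ wrt $\I^*$. The rules with heads
in $\neg Z$ require exactly that $Z\subseteq\T$. Given this, the rules with heads
in $S$ must have bodies meeting $\U\cup S\cup\neg\T$, which says exactly that $S$
is an unfounded set of $\Pi$ wrt $\I$. Thus
\[ W_\Phi(\I^*)=\langle T_\Pi(\I)\cup\neg\U,\ U_\Pi(\I)\cup\neg\T\rangle, \]
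and this equals $\I^*$ iff $W_\Pi(\I)=\I$. So the monotone map $\I\mapsto\I^*$
carries the fixpoints of $W_\Pi$ onto those of $W_\Phi$, and it must carry the
least to the least.
\end{proof}

On atoms, the equation says that $D_\Pi$ and $\Pi$ have the same consequences and
the same refutations. On negative literals, it says that $D_\Pi$ proves $\neg p$
iff it refutes $p$, and refutes $\neg p$ iff it proves $p$. These are
Propositions 4 and 3 of \citet{maier}, and so all three parts of the theorem are
proved.

\section{Related Work}\label{sec:related}

The statements proved above and the two translations are taken from
\citet{maier}, who builds on \citet{mn06} and \citet{brewka}. His is the only
earlier proof known to us of the theorem in this form. Two of its ideas survive
here. His Lemma 1 shows, by an argument on stages, that a defeasible rule with a
well-founded body yields its head once the complement of the head is unfounded.
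The case distinction behind that lemma is our \eqref{eq:U}, and the one in
\eqref{eq:T} occurs inside his completeness induction. The intermediate program
$\Phi$ is also his. What we add is the factorization in Lemma \ref{lem:V}, which
deals with the translation and the conflict sets once for both soundness and
completeness, and the direct comparison of fixpoints in
Proposition \ref{prop:reverse}.

The general tools are standard. Principle \eqref{eq:kt} is the fixpoint induction
of \citet{park}. Giving a consequence operator separate arguments for positive
and negative information is a device of \citet{fitting93}, developed abstractly
by \citet{dmt}. The map $\I\mapsto\I^\circ$ is a variant of the three-valued
operator of \citet{fitting85}, with only strict rules allowed to derive anything.
The passage from $\Pi$ to $\Phi$ replaces a subformula by a newly defined atom, a
kind of transformation studied in general by \citet{wittocx}. We do not use their
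results.

Other defeasible logics have been embedded in logic programs by
\citet{mg99} and \citet{abgm}. Those embeddings write the inference conditions of
the logic into a metaprogram, and they do not concern ADL.

\section{Conclusion}

For theories without defeaters or priorities, and with finitely many conflict
sets per literal, ADL and the WFS of the translated program are given by the
least fixpoints of $\I\mapsto V(\I,\I^\circ)$ and $\I\mapsto V(\I,\I)$. The first
fixpoint lies below the second, and the two are equal when conflict sets are
minimal. Together with a direct comparison of $\Pi$ and $\Phi$, this yields the
whole of the interdefinability theorem. Maier's paper contains further results,
on antimonotone operators, stable sets, and the elimination of defeaters and
priorities. They are separate from that theorem and have been neither used nor
reproved here.

\end{document}
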